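# Trust-Region Multilevel Algorithms with Shared Penalty Parameters: Counterexamples and Global Convergence Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel algorithms of Alexandrov and Dennis process $M$ blocks of equality constraints in sequence and judge the resulting step by a quadratic merit function with $M$ nested penalty parameters. Their report asserts that a variant with one parameter also converges. We show that this variant can fail on two linear equations. We then determine how far the number of parameters can be reduced, assuming that the substeps have a common radius, the parameters never decrease, and steps are accepted by the usual ratio test.

If some of the nested parameters are tied together, an updating rule that gives global convergence under the usual smoothness and substep conditions exists if and only if no three are tied. Thus exactly $\lceil M/2\rceil$ parameters are needed. If the block weights are powers $t^{\pi_k}$ of one parameter, with $\pi_1\ge\dots\ge\pi_{M+1}=0$, such a rule exists if and only if $3\pi_k>\pi_1+2\pi_{k+1}$ for every $k\le M$. The least integer degree is of order $(3/2)^M$. The counterexamples have at most one nonlinear constraint and a Jacobian of full rank everywhere.

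For linear systems with one equation per block and orthogonal substeps, we also find the coupling threshold at which the original one-parameter variant fails.

**Key words.** Constrained optimization, multilevel algorithms, trust region, merit function, penalty parameter, global convergence

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction.

This paper examines which merit functions can globalize the multilevel (MAESTRO) algorithms of Alexandrov [1] and Alexandrov and Dennis [2] for

$$\textbf{Problem EQC:}\quad \text{minimize } f(x)\quad\text{subject to}\quad C_1(x)=0,\ \dots,\ C_M(x)=0.$$

A multilevel trial step consists of one substep for each block $C_k$ and one for $f$. A substep preserves the linearized progress on earlier blocks, but it may damage later ones. Variant I of [2] compensates by using the merit function

$$\mathcal P=f+\rho_M\Big(\|C_M\|^2+\rho_{M-1}\big(\|C_{M-1}\|^2+\dots+\rho_1\|C_1\|^2\big)\Big).\tag{1.1}$$

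Two simplifications appear in [2]. Variant II uses $f+\rho\sum_k\|C_k\|^2$, and §5 of that report asserts its global convergence without a detailed proof. A remark in §3.6 suggests that a single parameter on $\|C_1\|^2$ would also do in theory.

Neither simplification is globally convergent. For Variant II, take $f=0$, $C_1=z$, and $C_2=4+u-2z$, and start at $(u,z)=(0,1)$. For any radius $\delta\le1$, the orthogonal substeps add up to $(-\delta,-\delta)$. The residual changes from $(1,2)$ to $(1-\delta,2+\delta)$, so the merit function increases and every step is rejected.

We therefore ask how far (1.1) can be simplified. With a common radius, nondecreasing parameters, and the assumptions of §2, the results are as follows.

- For each $k$, an algorithm must be able to make $\rho_k^2/(\rho_1\cdots\rho_{k-1})$ arbitrarily large. Otherwise it stalls on a regular problem, however it chooses the radius and raises the parameters (Theorem 3.3).
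- The parameters may be tied in arbitrary pairs, but never in triples (Corollary 4.6).
- A single parameter suffices if it enters with suitable powers, and we characterize these powers (Corollary 4.7). For three blocks, the weights $(t^4,t^3,t^2)$ admit a convergent algorithm, while $(t^3,t^2,t)$ do not.
- On $M$ linear equations, one per block, Variant II with orthogonal substeps is guaranteed to converge only up to a condition number $1+\Theta(M^{-1/2})$, which we compute (Corollary 5.2).

The closest earlier results are the theory for Variant I in [1, 2] and the one-block theories of El-Alem [7] and Dennis, El-Alem, and Maciel [6]. Our penalty test strengthens theirs. We also borrow their idea of bounding the radius from below at the moments when a parameter increases. Following a normalized merit function through changes of its parameter is a standard device; see, e.g., [4]. The additional difficulty here is that tied parameters feed back on one another, so they cannot be bounded one at a time as in [2].

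Our counterexamples exploit the rejection of good steps along a curved constraint, first described by Maratos [9]. Wächter and Biegler [11] and Byrd, Marazzi, and Nocedal [5] exhibit convergence to nonstationary points for line-search Newton and interior methods. Birgin and Martínez [3] give a failure caused by unbounded penalties in an augmented Lagrangian method. Pan [10] proves a lower bound that grows with the number of levels in the absence of a uniform constraint qualification. These works concern other algorithms, and we know of no earlier necessary condition on the weights in (1.1).

Section 2 describes the algorithms. Section 3 proves the lower bound, and Section 4 gives the convergence analysis. Section 5 treats Variant II, and Section 6 lists what remains open.

## 2. Multilevel algorithms with shared penalty parameters.

**2.1. The trial steps.** All norms are Euclidean. A *sweep* from $x$ with radius $\delta$ sets $y_0=x$ and $y_k=y_{k-1}+s_k$ for $k=1,\dots,M+1$. The trial point is $x_+=y_{M+1}$. The substeps obey

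$$\|s_k\|\le\delta,\qquad \nabla C_j^T(y_{j-1})s_k=0\quad (j<k).\tag{2.1}$$

Subject to (2.1), the substep $s_k$, $k\le M$, approximately minimizes the norm of

$$r_k=C_k(y_{k-1})+\nabla C_k^T(y_{k-1})s_k,$$

and $s_{M+1}$ approximately minimizes $\phi(s)=f(y_M)+\nabla f(y_M)^Ts+\frac12s^THs$. The *orthogonal substeps* are the exact minimizers of least norm.

For $k\le M$, put

$$a_k=\|C_k(y_{k-1})\|,\qquad d_k=a_k^2-\|r_k\|^2,\qquad D_k=\|C_k(x)\|^2-\|r_k\|^2.$$

For the objective, put

$$a_{M+1}=\|P^T\nabla f(y_M)\|,\qquad d_{M+1}=f(y_M)-\phi(s_{M+1}),\qquad D_{M+1}=f(x)-\phi(s_{M+1}).$$

The columns of $P$ form a basis of the null space in (2.1) for $k=M+1$. They are taken orthonormal when the substeps are orthogonal. Thus $d_k$ is the model decrease measured from $y_{k-1}$, and $D_k$ is the model decrease measured from $x$. Finally, let $\mu_k=\min\{a_k,\delta\}$.

**2.2. Assumptions.** We consider runs with the following properties.

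1. All points $y_k$ lie in a convex set $\Omega$ on which $f$ and the $C_k$ are twice continuously differentiable. These functions and their first two derivatives are bounded on $\Omega$, and the matrices $H$ are bounded.
2. There are constants $\Gamma,\sigma>0$ such that every sweep satisfies
$$\|s_k\|\le\Gamma a_k\quad(k\le M),\qquad d_k\ge\sigma a_k\mu_k\quad(k\le M+1).\tag{2.2}$$

The inequalities (2.2) are the boundedness and sufficient decrease conditions of [2, (3.3) and Lemma 3.3].

**2.3. Measuring progress.** Given $\rho_1,\dots,\rho_M\ge1$, let

$$w_k=\rho_k\cdots\rho_M,\qquad w_{M+1}=1,\qquad W_k=w_1/w_k=\rho_1\cdots\rho_{k-1}.$$

Then $\mathcal P=f+\sum_{k\le M}w_k\|C_k\|^2$. The partial predicted reductions are $p_1=D_1$ and $p_{k+1}=D_{k+1}+\rho_kp_k$. We set

$$pred=p_{M+1}=\sum_{k=1}^{M+1}w_kD_k,\qquad ared=\mathcal P(x)-\mathcal P(x_+).$$

All terms are evaluated with the updated parameters, as in [2, Algorithm 3.1].

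**2.4. The algorithm.** Fix $\eta,\gamma\in(0,1)$ and $0<\delta_{\min}\le\delta_{\max}$.

**ALGORITHM 2.1.** Given $x$, $\delta\in[\delta_{\min},\delta_{\max}]$, and $\epsilon>0$, repeat:

1. Perform a sweep. If $\sum_{k=1}^{M+1}a_k\le\epsilon$, terminate.
2. Update the penalty parameters, decreasing none of them.
3. If $ared\ge\eta\,pred$, set $x=x_+$ and choose a new $\delta\in[\delta_{\min},\delta_{\max}]$. Otherwise replace $\delta$ by $\gamma\delta$.

The common radius is prescribed in the text of [2, §3.7] and used throughout the analysis there. The displayed Algorithm 3.2 of [2] instead shrinks each radius to a fraction of the length of its own substep. The two rules agree on our counterexamples to Variant II, where every constraint substep has length $\delta$. Our other results concern the common radius.

**2.5. Sharing the parameters.** A *scheme* consists of a partition of $\{1,\dots,M\}$ into classes, together with exponents $\alpha_k\ge0$. We write $j\sim k$ if $j$ and $k$ lie in the same class. Each class has one nondecreasing parameter $t\ge1$, and $\rho_k=t^{\alpha_k}$ for every $k$ in that class. Put

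$$S_k=\sum_{j<k,\ j\sim k}\alpha_j.$$

Variant I has singleton classes and unit exponents.

A scheme is *convergent* if some rule for raising its parameters makes Algorithm 2.1 terminate, for every $\epsilon>0$, on every run that satisfies §2.2.

## 3. A lower bound on the penalty parameters.

The construction rests on a conflict between two scales. Suppose that block $k$ has a small residual $z$ and that reducing it damages the next level. Descent then requires $\rho_k$ to be at least of order $1/z$. Suppose also that the first block is curved. After division by $w_k$, a step of radius $z$ gains about $z^2$ and loses about $W_kz^4$. Such a step is acceptable only if $W_k$ is at most of order $z^{-2}$. If $W_k$ is as large as $\rho_k^2$, both demands may be impossible to meet.

**3.1. The problems.** Fix $k\in\{1,\dots,M\}$ and $\Lambda\ge1$. We consider runs in which $\rho_k$ is nondecreasing and

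$$\rho_k^2\le\Lambda W_k\tag{3.1}$$

whenever a step is evaluated. The substeps are orthogonal and $H=\nabla^2f$. Until §3.3, the radii are arbitrary numbers in $(0,1]$. Set

$$\lambda=\frac{48}{\eta},\qquad \omega=\frac1{2(4\lambda)^4},\qquad b=\Big(\frac{832\Lambda}{\eta\omega}\Big)^{1/2}.$$

In particular, $b\ge2$ and $b\ge\sqrt\Lambda$. With scalar variables $u$ and $z$, let

$$F=b+u+2(1-z),\qquad C_k=z.$$

The remaining data are as follows.

- If $k<M$, let $C_{k+1}=F$ and $f=0$. If $k=M$, let $f=F^2$.
- If $k\ge2$, introduce a variable $v$ and let $C_1=v-u^2/9$.
- Each block not yet defined is $C_j=z_j$, with its own variable $z_j$.

The Jacobian has full rank everywhere, and the problem has a unique solution. The starting point has $z=1$ and all other variables zero.

**3.2. The behavior of the accepted steps.** In this subsection, $k\ge2$. Write $h=-C_1(x)$ and $\rho=\rho_k$. The subscript $+$ denotes a value at the trial point.

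**LEMMA 3.1.** *Suppose that the extra variables $z_j$ vanish at $x$ and that*

$$0<z\le1,\qquad 0\le-u\le\tfrac32(1-z),\qquad h\ge0.\tag{3.2}$$

*Then $b\le F\le2b$. The sweep leaves the $z_j$ at zero, satisfies (2.2) with absolute constants, and has $a_{k+1}\ge1$. Moreover,*

$$z_+=z-\min\{z,\delta\},\qquad \tfrac12\delta\le u-u_+\le\tfrac32\delta,\qquad h_+\ge\delta^2/36.\tag{3.3}$$

*If the step is accepted, then*

$$h^2-h_+^2\ge\eta h\min\{h,\delta\}-\frac{\max\{G,0\}}{W_k},\qquad G=z^2-z_+^2+\frac{F^2-F_+^2}{\rho}.\tag{3.4}$$

*Proof.* By (3.2), $b\le F\le b+2$. In the $(u,v)$-plane, $\nabla C_1=(-2u/9,1)$ makes an angle $\psi$ with the $v$-axis, where $0\le\tan\psi\le1/3$. Let $\tau$ be the unit vector in that plane orthogonal to $\nabla C_1$ whose $u$-component is $\cos\psi$.

The substep $s_1$ is parallel to $\nabla C_1$, and $\|\nabla C_1\|\ge1$. Hence

$$0\le-r_1\le\max\{h-\delta,0\},\qquad D_1\ge h\min\{h,\delta\}.$$

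The substep $s_k$ lowers $z$ by $\min\{z,\delta\}$, so $F(y_k)\ge b-1\ge1$. The projection of $\nabla F$ onto the null space for level $k+1$ is $\tau\cos\psi$. Therefore $s_{k+1}=-\delta\tau$. All other substeps vanish.

The number $a_{k+1}$ equals $F(y_k)$ if $k<M$ and $2F(y_k)\cos\psi$ if $k=M$, so it is at least 1. Every reduced constraint gradient has norm at least $\cos\psi>0.9$, which gives (2.2) for the constraints. For the objective, (2.2) is the Cauchy decrease bound with $\|H\|\le10$.

The decrease $u-u_+$ lies between $\delta(\cos\psi-\sin\psi)$ and $\delta(\cos\psi+\sin\psi)$. Also $h_+=-r_1+(u-u_+)^2/9$. This proves (3.3).

All models except that of $C_1$ are exact, so

$$pred=w_k(G+W_kD_1),\qquad ared=w_k\big(G+W_k(h^2-h_+^2)\big).$$

Acceptance gives $h^2-h_+^2\ge\eta D_1-(1-\eta)G/W_k$, and (3.4) follows. □

A reduction of $h$ can pay for a step that would otherwise be rejected. The term $\lambda\sqrt h$ in the next lemma bounds the distance that can be covered in this way.

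**LEMMA 3.2.** *Every iterate satisfies (3.2) and*

$$z-\lambda\sqrt h\ge\min\Big\{1,\frac b{4\rho}\Big\}.\tag{3.5}$$

*Every accepted step has $\delta<z$.*

*Proof.* Both (3.2) and (3.5) hold at the start, and increasing $\rho$ preserves (3.5). Consider an accepted step from a point at which they hold. It suffices to prove that $\delta<z$ and that (3.5) holds at $x_+$, because (3.3) then gives (3.2) at $x_+$. Note that (3.5) implies $h\le1$.

**Case 1:** $\max\{G,0\}/W_k\le\frac\eta2h\min\{h,\delta\}$. By (3.4),

$$h^2-h_+^2\ge\tfrac\eta2h\min\{h,\delta\}.$$

In particular, $h\ge h_+\ge\delta^2/36$. Hence

$$\sqrt h-\sqrt{h_+}\ge\frac{h^2-h_+^2}{4h^{3/2}}\ge\frac\eta8\min\Big\{\sqrt h,\frac{\delta}{\sqrt h}\Big\}\ge\frac{\eta\delta}{48}=\frac\delta\lambda.$$

Thus $\delta\le\lambda\sqrt h<z$, and $z_+-\lambda\sqrt{h_+}\ge z-\lambda\sqrt h$.

**Case 2:** $G/W_k>\frac\eta2h\min\{h,\delta\}$. If $\delta\le z$, then (3.3) gives $F_+\ge F+\delta/2$, so $0<G\le2z\delta-b\delta/\rho$. Therefore

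$$\delta\le z\quad\Longrightarrow\quad\rho z>b/2.\tag{3.6}$$

If $\delta>z$, then $z<1$, and (3.5) gives $\rho z\ge b/4$. So $\rho z\ge b/4$ in either event.

By (3.3), $F^2-F_+^2\le2F(F-F_+)\le6b\delta$. Consequently,

$$G\le2z\delta+6b\delta/\rho\le26z\delta.$$

By (3.1), $1/W_k\le16\Lambda z^2/b^2$. The definition of $b$ now yields

$$\tfrac\eta2h\min\{h,\delta\}<G/W_k\le\tfrac\eta2\omega z^3\delta.$$

If $h\le\delta$, this gives $h^2\le\omega z^3\delta$. If $h>\delta$, it gives $h\le\omega z^3$, and hence $h^2\le\omega z^4$. In both events, (3.4) implies

$$h_+^2\le h^2+G/W_k\le2\omega\max\{\delta,z\}^4.$$

Combining this with (3.3), we obtain

$$\delta\le6\sqrt{h_+}\le\lambda\sqrt{h_+}\le\tfrac14\max\{\delta,z\}.$$

It follows that $\delta\le z/4$ and $\lambda\sqrt{h_+}\le z/4$. By (3.6),

$$z_+-\lambda\sqrt{h_+}\ge z/2>b/(4\rho),$$

which proves (3.5) at $x_+$. □

**3.3. Failure of convergence.**

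**THEOREM 3.3.** *Let $1\le k\le M$, $\Lambda\ge1$, $\eta\in(0,1)$, and $\delta_{\max}>0$. There are a problem EQC and a starting point with the following properties.*

1. *The objective is a convex quadratic, possibly zero. At most one of the $M$ scalar constraints is quadratic, and the rest are linear. The Jacobian has full rank everywhere, and the solution is unique.*
2. *Run Algorithm 2.1 with orthogonal substeps and $H=\nabla^2f$. Allow any sequence of common radii in $(0,\delta_{\max}]$, and any parameters $\rho_j\ge1$ for which $\rho_k$ is nondecreasing and (3.1) holds. Then the run satisfies §2.2, and every sweep has $\sum_ja_j\ge\delta_{\max}$.*

*In particular, a convergent scheme must satisfy $2\alpha_k>S_k$ for all $k$.*

*Proof.* First let $\delta_{\max}=1$, and use the problem of §3.1. For $k\ge2$, Lemmas 3.1 and 3.2 give (2.2) and $a_{k+1}\ge1$. Each accepted step lowers $z$ by $\delta$, so the accepted radii sum to at most 1. All points of the run therefore lie in a fixed ball.

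For $k=1$, the sweep from the starting point lowers both $z$ and $u$ by $\delta$. It satisfies (2.2) and has $a_2\ge b$. Since $\rho_1\le\sqrt\Lambda\le b$,

$$ared=pred=w_2\big(\rho_1(2\delta-\delta^2)-2b\delta-\delta^2\big)<0.$$

No step is accepted.

For general $\ell=\delta_{\max}$, use $\ell C_j(x/\ell)$ and $\ell^2f(x/\ell)$. This multiplies the steps and the $a_j$ by $\ell$, and both reductions by $\ell^2$.

Finally, if a scheme has $2\alpha_k\le S_k$, then $\rho_k^2=t^{2\alpha_k}\le t^{S_k}\le W_k$. Thus (3.1) holds with $\Lambda=1$ under every updating rule. □

## 4. Global convergence analysis for shared parameters.

We now assume that the scheme satisfies

$$2\alpha_k>S_k\ \text{ for all }k,\qquad \alpha_k\ge S_k\ \text{ whenever }k\ge2\text{ and }k\not\sim k-1.\tag{4.1}$$

The first requirement is the necessary condition of Theorem 3.3. In the two families considered in §4.5, it implies the second.

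**4.1. The updating rule.** For $k=1,\dots,M$, *test $k$* is the inequality

$$p_{k+1}\ge\tfrac12(d_{k+1}+\rho_kp_k).$$

Omitting $d_{k+1}$ gives the test in [2].

**ALGORITHM 4.1.** All class parameters equal 1 at the start of the run. In step 2 of Algorithm 2.1, repeat the following until all tests hold: find the least $k$ whose test fails, double the parameter of its class, and recompute the $p_j$.

We call such an event a *doubling at level $k$*.

Fix a run and $\epsilon>0$. Below, $c$ and $K$ denote positive constants that may change from line to line. They may depend on $M$, $\epsilon$, the scheme, and the constants of §§2.2 and 2.4. They do not depend on the iteration or on the penalty parameters.

Every sweep considered has failed the stopping test. Since $\delta\le\delta_{\max}$, it follows that

$$a_j\ge c\quad\text{and}\quad\mu_j\ge c\delta\qquad\text{for some }j\le M+1.\tag{4.2}$$

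**4.2. The interaction of the subproblems.** Let $\nu_k=\max_{j\le k}\mu_j$. Put $\beta_k=a_{k+1}$ for $k<M$, and $\beta_M=1$.

**LEMMA 4.1.** *For $k\le M$,*

$$c\max_{j\le k}a_j\le\max_{j\le k}\|C_j(x)\|\le K\max_{j\le k}a_j,\tag{4.3}$$

$$d_{k+1}-D_{k+1}\le K\beta_k\nu_k.\tag{4.4}$$

*If $k\le M+1$ and tests $1,\dots,k-1$ hold, then*

$$w_kp_k\ge c\sum_{j\le k}w_ja_j\mu_j.\tag{4.5}$$

*Proof.* By (2.1) and (2.2), $\|y_k-x\|\le K\nu_k$ for $k\le M$. Thus $a_1=\|C_1(x)\|$, and

$$\big|a_j-\|C_j(x)\|\big|\le K\max_{i<j}a_i\qquad(2\le j\le M).$$

Induction gives (4.3). For $k<M$,

$$d_{k+1}-D_{k+1}=a_{k+1}^2-\|C_{k+1}(x)\|^2\le2a_{k+1}\|C_{k+1}(y_k)-C_{k+1}(x)\|\le Ka_{k+1}\nu_k.$$

For $k=M$, the difference is $f(y_M)-f(x)\le K\nu_M$. This proves (4.4).

Finally, $p_1=d_1$, and test $j$ reads $w_{j+1}p_{j+1}\ge\frac12(w_{j+1}d_{j+1}+w_jp_j)$. Induction and (2.2) give (4.5). □

**4.3. The accuracy of the model.**

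**LEMMA 4.2.** *Every evaluated step has $pred\ge c\delta$. There is a constant $\theta>0$ such that every rejected step with $\delta\le\theta$ has*

$$pred\le Kw_1\delta^4.$$

*Proof.* All tests hold when a step is evaluated, so (4.2) and (4.5) give the first claim.

By (2.1) and Taylor's theorem at $y_{j-1}$, we have $\|C_j(x_+)-r_j\|\le K\delta^2$. Likewise, $|f(x_+)-\phi(s_{M+1})|\le K\delta^2$. Since $\|r_j\|\le a_j$,

$$pred-ared\le K\delta^2+K\sum_{j\le M}w_j(a_j\delta^2+\delta^4).$$

If $\delta\le\theta\le1$, then

$$a_j\delta^2\le\theta a_j\mu_j+\delta^4/\theta.$$

This is immediate for $a_j\ge\delta$, and it follows from the arithmetic-geometric mean inequality for $a_j<\delta$. Also $\delta^2\le\theta\delta\le K\theta\,pred$. Using (4.5), we obtain

$$pred-ared\le K\theta\,pred+Kw_1\delta^4/\theta,$$

where $K$ is independent of $\theta$. Choose $\theta$ so that $K\theta\le(1-\eta)/2$. A rejected step has $pred-ared>(1-\eta)\,pred$, and the result follows. □

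**4.4. The growth of the penalty parameters.** Let

$$E=\mathcal P(x)-\inf_\Omega f+1\ge1.$$

The next lemma shows that, at a doubling at level $k$, the first $k$ blocks contribute little to $E$. It also bounds $\rho_k$ in terms of $E$.

**LEMMA 4.3.** *There is a constant $K_0$ such that, just before any doubling at level $k$ with $\rho_k>K_0$,*

$$\sum_{j\le k}w_j\|C_j(x)\|^2\le KE/\rho_k,\tag{4.6}$$

$$w_{k+1}\rho_k^2\le KW_kE.\tag{4.7}$$

*Proof.* Failure of test $k$ means that $d_{k+1}+\rho_kp_k<2(d_{k+1}-D_{k+1})$. The earlier tests hold, so (2.2), (4.4), and (4.5) give

$$a_{k+1}\mu_{k+1}+\sum_{j\le k}\frac{w_j}{w_{k+1}}a_j\mu_j<K\beta_k\nu_k.\tag{4.8}$$

In particular, $\beta_k\nu_k>0$. The sum is at least $\rho_k\nu_k^2$, whence $\rho_k\nu_k\le K\beta_k$.

We claim that $\nu_k\ge c\delta$. If $k<M$, then (4.8) gives $\mu_{k+1}\le K\nu_k$. If $\mu_{k+1}$ were equal to $a_{k+1}=\beta_k$, we would have $\rho_k\le K$, which a large $K_0$ excludes. Hence $\mu_{k+1}=\delta$, and the claim holds. If $k=M$, take the index $j$ in (4.2). For $j\le M$ the claim is immediate, and for $j=M+1$ it follows from (4.8). We have shown that

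$$\nu_k\ge c\delta,\qquad\rho_k\delta\le K\beta_k.\tag{4.9}$$

The weights $w_j$ are nonincreasing in $j$. Therefore (4.3), or the bound $E\ge1$ when $k=M$, gives

$$w_{k+1}\beta_k^2\le KE.\tag{4.10}$$

To prove (4.6), let $j\le k$. By (4.8),

$$w_ja_j\mu_j\le Kw_{k+1}\beta_k\delta.$$

If $a_j\ge\delta$, this implies $a_j\le K\beta_k/\rho_k$. Together with (4.9), this shows that $\max\{a_j,\delta\}\le K\beta_k/\rho_k$ in all cases. Since $a_j\delta=\mu_j\max\{a_j,\delta\}$,

$$w_ja_j^2\le Kw_{k+1}\beta_k\max\{a_j,\delta\}\le Kw_{k+1}\beta_k^2/\rho_k\le KE/\rho_k.$$

By (4.3), $w_j\|C_j(x)\|^2\le K\max_{i\le j}w_ia_i^2$. This proves (4.6).

For (4.7), we first show that

$$W_k\delta^2\ge c.\tag{4.11}$$

This is clear if $\delta\ge\min\{\delta_{\min},\gamma\theta\}$. Otherwise the preceding iteration rejected a step from the same $x$ with radius $\delta'=\delta/\gamma\le\theta$. Mark its quantities with primes. Applying (4.3) to both sweeps and using (4.9), we find $\max_{j\le k}a_j'\ge c\delta$. Hence (4.5) and Lemma 4.2 yield

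$$cw_k'\delta^2\le pred'\le Kw_1'\delta^4.$$

Because $W_k'\le W_k$, inequality (4.11) follows. Now (4.9) gives $\rho_k^2\le KW_k\beta_k^2$, and (4.10) gives (4.7). □

**LEMMA 4.4.** *Only finitely many doublings occur in the run. In particular, the loop in Algorithm 4.1 is finite.*

*Proof.* Let $N_i$ be the number of doublings made so far at level $i$. Then

$$\log_2\rho_j=\alpha_j\sum_{i\sim j}N_i.$$

Put $T_i=\sum_{j>i,\,j\sim i}\alpha_j$. A doubling at level $i$ multiplies each $w_j$ with $j>i$ by at most $2^{T_i}$. It multiplies each $w_j$ with $j\le i$ by at most a constant. By (4.6), it therefore multiplies $E$ by at most

$$2^{T_i}(1+K/\rho_i).$$

After enlarging $K$, this bound also holds when $\rho_i\le K_0$.

By (4.1), every $\alpha_i$ is positive. The values of $\rho_i$ at successive doublings at level $i$ thus grow at least geometrically, and the product of all the factors $1+K/\rho_i$ is bounded. Accepted steps decrease $E$. Hence, throughout the run,

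$$\log_2E\le K+\sum_iT_iN_i.\tag{4.12}$$

Suppose that the lemma is false, and let $k$ be the least level with infinitely many doublings. Set $\kappa_j=-1$ for $j<k$, $\kappa_k=2$, and $\kappa_j=1$ for $j>k$. Then

$$\log_2\frac{w_{k+1}\rho_k^2}{W_k}=\sum_j\kappa_j\log_2\rho_j.$$

At all sufficiently late doublings at level $k$, inequalities (4.7) and (4.12) give

$$\sum_iq_iN_i\le K,\qquad q_i=\sum_{j\sim i}\kappa_j\alpha_j-T_i.\tag{4.13}$$

The counters $N_i$ with $i<k$ are bounded. For $i\ge k$, the terms with $j>i$ cancel $T_i$, leaving

$$q_i=\sum_{j\le i,\ j\sim i}\kappa_j\alpha_j.$$

There are three possibilities.

- If $i=k$, then $q_k=2\alpha_k-S_k>0$.
- If $i>k$ and $i\sim k$, then $q_i\ge q_k$.
- If $i>k$ and $i\not\sim k$, let $l$ be the least member of the class of $i$ that exceeds $k$. Then $l\not\sim l-1$, so $q_i\ge\alpha_l-S_l\ge0$ by (4.1).

Since $N_k\to\infty$, this contradicts (4.13). □

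**4.5. Global convergence.**

**THEOREM 4.5.** *Let the scheme satisfy (4.1), and update its parameters by Algorithm 4.1. Under the assumptions of §2.2, Algorithm 2.1 terminates for every $\epsilon>0$.*

*Proof.* Suppose that it does not terminate. By Lemma 4.4, the weights are bounded and eventually constant. By Lemma 4.2, a rejected step has $\delta>\theta$ or $c\delta\le Kw_1\delta^4$. The radii are therefore bounded away from zero, and infinitely many steps are accepted. After the last doubling, each accepted step lowers $E$ by at least a fixed positive amount. This contradicts $E\ge1$. □

Theorems 3.3 and 4.5 together classify two families of schemes.

**COROLLARY 4.6.** *A scheme with all exponents equal to 1 is convergent, in the sense of §2.5, if and only if every class has at most two members. The least number of parameters in a convergent scheme of this kind is $\lceil M/2\rceil$.*

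*Proof.* Here $S_k$ counts the earlier members of the class of $k$. The necessary condition $2>S_k$ says that $S_k\le1$, and this implies all of (4.1). □

**COROLLARY 4.7.** *Let $\pi_1\ge\dots\ge\pi_M\ge\pi_{M+1}=0$. The one-parameter scheme with merit function*

$$f+\sum_{k=1}^Mt^{\pi_k}\|C_k\|^2$$

*is convergent, in the sense of §2.5, if and only if*

$$3\pi_k>\pi_1+2\pi_{k+1},\qquad k=1,\dots,M.$$

*For integer exponents, the least possible degree $\pi_1$ is $n_M$, where $n_0=0$ and $n_k=\lfloor3n_{k-1}/2\rfloor+1$. This number satisfies*

$$(3/2)^M-1\le n_M\le2(3/2)^M-2.$$

*Proof.* There is one class, with $\alpha_k=\pi_k-\pi_{k+1}$ and $S_k=\pi_1-\pi_k$. The second part of (4.1) is vacuous, and the first is the stated inequality.

With $S_{M+1}=\pi_1$, the condition reads $S_{k+1}>\frac32S_k$, where $S_1=0$. Its least integer solution is $S_{k+1}=n_k$. The bounds follow from $\frac32n_{k-1}+\frac12\le n_k\le\frac32n_{k-1}+1$. □

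The two simplified merit functions of [2] have exponents $(1,\dots,1)$ and $(1,0,\dots,0)$. For $M\ge2$, they violate the condition at $k=1$ and $k=2$, respectively.

## 5. The coupling threshold for Variant II.

Variant II also differs from Variant I in its predicted reduction, which is $D_{M+1}+\rho\sum_{j\le M}d_j$. We now use that definition and determine which linear systems the variant solves.

Let $f=0$ and $H=0$. Let the constraints be $M\ge2$ linear equations, one per block, with a Jacobian $J$ of full row rank. The models are exact, so for any $\rho$ a step is accepted precisely when

$$\sum_jD_j\ge\eta\sum_jd_j.$$

Write $J=LQ$, where $Q$ has orthonormal rows and $L$ is lower triangular with positive diagonal. Define the *coupling*

$$\chi=\max_j\frac{1}{L_{jj}}\sum_{i<j}|L_{ji}|.$$

**THEOREM 5.1.** *Apply Variant II, with orthogonal substeps and a common radius, to such a system. If $\chi<1-\eta$, it terminates from every starting point for every $\epsilon>0$. If $\chi>1-\eta$, there is a nonempty open set of infeasible points from which every trial step is rejected.*

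*Proof.* Substep $j$ is $\xi_j$ times the $j$th row of $Q$, where $|\xi_j|\le\delta$. We have

$$C_j(y_{j-1})=C_j(x)+\sum_{i<j}L_{ji}\xi_i,\qquad |r_j|=\max\{a_j-L_{jj}\delta,0\}.$$

Hence $d_j\ge2a_jL_{jj}\delta-L_{jj}^2\delta^2$ and $d_j-D_j\le2\chi a_jL_{jj}\delta$. Summing gives

$$\sum_jD_j\ge(1-\chi)\sum_jd_j-\chi\delta^2\sum_jL_{jj}^2.$$

Also $d_j\ge a_j\min\{a_j,L_{jj}\delta\}$, so $\sum_jd_j\ge c\delta$ until termination. If $\chi<1-\eta$, all radii below a fixed positive number are therefore accepted. The radii stay bounded away from zero, and each accepted step lowers $\sum_jC_j^2$ by a fixed amount. The algorithm must terminate.

Now let $\chi>1-\eta$, and let row $j$ attain the maximum. Fix $B>\delta_{\max}\max_l\sum_i|L_{li}|$. Choose $x$ so that $C_j(x)=R\ge B$ and, for $i\ne j$,

$$|C_i(x)|=B,\qquad L_{ji}C_i(x)\le0.$$

For every $\delta\le\delta_{\max}$, we then have $\xi_i=-\delta\operatorname{sign}C_i(x)$ for all $i$. Consequently,

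$$a_j=R+\chi L_{jj}\delta,\qquad r_j=R-(1-\chi)L_{jj}\delta.$$

It follows that

$$\sum_iD_i-\eta\sum_id_i\le2RL_{jj}(1-\chi-\eta)\delta+K\delta,$$

where $K$ is independent of $R$ and $\delta$. The right side is negative for large $R$. The same estimates hold near $x$. □

**COROLLARY 5.2.** *In the setting of Theorem 5.1, Variant II terminates on all systems with condition number at most $\kappa$ if*

$$\kappa-\frac1\kappa<\frac{2(1-\eta)}{\sqrt{M-1}}.$$

*If the opposite strict inequality holds, it fails on some such system.*

*Proof.* Wielandt's inequality [8, §7.4] states that, for nonzero orthogonal vectors $y$ and $y'$, the angle $\psi$ between $J^Ty$ and $J^Ty'$ satisfies

$$|\cos\psi|\le\frac{\kappa^2-1}{\kappa^2+1}.$$

Apply it to row $j$ and its projection onto the span of the earlier rows. This gives

$$\Big(\sum_{i<j}L_{ji}^2\Big)^{1/2}\le\tfrac12(\kappa-\kappa^{-1})L_{jj}.$$

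By the Cauchy–Schwarz inequality, $\chi\le\frac12\sqrt{M-1}\,(\kappa-\kappa^{-1})$.

To attain equality, choose $\psi\in(0,\pi/2]$ with $\cot(\psi/2)=\kappa$. Let $J$ be the $M\times M$ identity matrix with its last row replaced by

$$\Big(\frac{\cos\psi}{\sqrt{M-1}},\ \dots,\ \frac{\cos\psi}{\sqrt{M-1}},\ \sin\psi\Big).$$

Its extreme singular values are $\sqrt{1\pm\cos\psi}$, so its condition number is $\kappa$. Its coupling is $\sqrt{M-1}\cot\psi$, which equals the bound. Theorem 5.1 gives both claims. □

## 6. Concluding remarks.

With a common radius and nondecreasing parameters, the $M$ parameters of Variant I can be reduced to $\lceil M/2\rceil$ by tying, and no further. A single parameter with integer powers requires a degree of order $(3/2)^M$. Both limits come from the need to let $\rho_k^2$ exceed every fixed multiple of $\rho_1\cdots\rho_{k-1}$.

The classification is complete for unit exponents. It is also complete when the classes are intervals, since then $k\not\sim k-1$ implies $S_k=0$. It leaves open the schemes that satisfy the necessary condition but have $S_k/2<\alpha_k<S_k$ at some $k\not\sim k-1$.

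The lower bound does not cover independent radii, parameters that may decrease, or merit functions with nonsmooth or multiplier terms. The constants in §3 have not been optimized.
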